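# Truthful Incentivized Online Learning with Forward-Looking Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized online learning (IOL), a principal learns the rewards of $K$ arms by paying $N$ agents to pull them. Each agent has private, time-varying costs and a cap on how often he may be used. The known mechanism is truthful only slot by slot, and an agent who plans ahead can gain $\Omega(T)$ from it over $T$ slots. We give a deterministic, prior-free mechanism in which honesty is an exact equilibrium over the whole horizon, without discounting, even if the agents know the rewards. It never exceeds a cap, and its regret and deficit have the optimal order $\tilde O(\sqrt T)$. Each agent additionally reports his cost distribution once, and we show that cost bids alone cannot suffice. The main idea is to maximize an objective that depends on all reward samples, observed or not, and to prove that the allocation and the payments only ever need the observed ones. The mechanism uses a deposit. A variant without deposits covers every agent's cost in every slot, keeps both rates, and limits the total gain from lying to any prescribed inverse polynomial in $T$.

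## I. Introduction

### A. Background and Motivation

Many learners depend on others to act. A crowdsensing platform needs mobile users to visit locations, and a content provider needs edge servers to run tasks. Wang, Gao and Huang [1] introduced IOL to model this. They asked for a mechanism that is efficient, fair, incentive compatible and voluntary.

Their mechanism combines confidence bounds, a Lagrange multiplier for each utilization cap, and a VCG auction in each slot. Its regret, cap violation and deficit are $\tilde O(\sqrt T)$. Its incentive guarantee concerns one slot at a time, although the same agents return in every slot.

**Example 1.** Take one agent, one arm, reward $1$, cost $0$ and utilization cap $1/2$. The mechanism of [1] pays $1-\lambda$ per pull. The multiplier $\lambda$ rises by $\eta/2$ after a pull and falls by $\eta/2$ otherwise, where $\eta=\tilde\Theta(T^{-1/2})$. Honest bids drive $\lambda$ to about $1$ and earn $O(1/\eta+\eta T)=\tilde O(\sqrt T)$. Bidding $0$ and $1$ alternately keeps $\lambda=0$ at every pull and earns at least $T/2$.

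### B. IOL with Forward-Looking Agents

We therefore ask for the following property.

**Definition 1 (Long-Term Incentive Compatibility).** No agent can raise his total expected payoff by any sequence of false reports, whatever the cost distributions and rewards are, provided that the others are honest.

The difficulty is that a bid has lasting effects. It uses up caps and changes which arms are sampled, so it changes later prices. With known rewards, or a common prior on them, the dynamic pivot mechanism [2] accounts for these effects. Without a prior, the usual remedy is to explore independently of the bids, which gives regret of order $T^{2/3}$. We show that exact incentives are compatible with the rate $\sqrt T$.

### C. Main Results and Key Contributions

- *Exact truthfulness at the optimal rate.* Our mechanism satisfies Definition 1 and never violates a cap. Its regret and deficit are $\tilde O(\sqrt{K(K+N)\Phi T})$, where $\Phi$ is the sum of the caps (Theorem 2).
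- *Exploration that cannot be exploited.* The samples collected depend on the reports. Yet they always determine the optimum of an objective that no report can change, both with and without any one agent (Theorem 1).
- *Participation in every slot.* A variant never charges an agent and always covers his cost. It is $\varepsilon$-truthful, with a deficit that depends only logarithmically on $1/\varepsilon$ (Theorem 3).
- *Power of crowd.* The large-crowd effect of [1] holds for forward-looking agents and for crowds of nearly linear size (Corollary 1).

Section II discusses earlier work and Section III gives the model. Sections IV and V present the mechanism and its guarantees, and Section VI concludes. All proofs are in the appendices.

## II. Related Works

### A. Truthful Bandit Mechanisms

Deterministic truthful pay-per-click auctions face a $T^{2/3}$ barrier [4], [5]. These bounds require truthfulness for every time-indexed click sequence and do not apply to our model. Babaioff *et al.* [6] reach $\tilde O(\sqrt T)$ by randomization when each agent has one fixed private number. Their multi-parameter sequel [7] obtains much weaker welfare guarantees. Bhat *et al.* [8] treat a fixed private cost together with a capacity.

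For procurement with a fixed scalar cost, Chen *et al.* [9] obtain dominant-strategy truthfulness at regret $\tilde O(T^{2/3})$ and approximate truthfulness at $\tilde O(\sqrt T)$. They ask how payments can safely use adaptively collected samples. Kandasamy *et al.* [10] show that learning VCG payoffs costs $\Omega(T^{2/3})$ in a general allocation model. The matching structure of IOL lets us avoid that cost.

### B. Dynamic Incentives under Long-Term Constraints

Efficient dynamic mechanisms [2], [3] assume a known probabilistic model. Dai *et al.* [11] observe that primal-dual methods can be manipulated. They obtain $\tilde O(\sqrt T)$ regret in a near-truthful equilibrium for agents who discount the future. Yin *et al.* [12] obtain approximate incentive compatibility, without money, for identically distributed agents. Neither [11] nor [12] learns rewards from bandit feedback.

We borrow several tools: pivot payments and deposits [2], [3], optimization over a fixed range [13], and reward tables indexed by pull number [6]. Logarithmic potentials are used to cover near-optimal policies in [14]. Lemma 3 is a flow-exchange argument in the style of [15], and Proposition 1 uses a dynamic envelope argument as in [16]. The new step is an objective for which Theorem 1 holds on every sample path.

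## III. System Model

### A. IOL Framework

There are agents $\mathcal N=\{1,\dots,N\}$, $K$ arms and $T$ slots. In each slot the principal proposes a partial matching $x^t$ of agents to arms. Let $\mathcal X\subset\{0,1\}^{N\times K}$ be the set of these matchings.

The $i$-th pull of arm $k$ gives the principal a reward $\omega_{k,i}\in[0,1]$. The entries of the *table* $\omega$ are independent, and those of arm $k$ are identically distributed with unknown mean $\bar r_k$.

In slot $t$, agent $n$ privately observes a cost vector $c_n^t\in[0,1]^K$ drawn from his private distribution $D_n$. These vectors are independent across agents and slots, and independent of $\omega$. His public cap is $\phi_n\in(0,1]$. Put $\Phi=\sum_n\phi_n$ and $\bar\Phi=\min(\Phi,K)$.

Before the first slot, each agent reports a distribution $\hat D_n$, called his *forecast*. This message is our addition to the protocol of [1]. In each slot he bids $\hat c_n^t\in[0,1]^K$ and then accepts or declines the proposal. His payoff is his total net payment minus his total cost. A *truthful* agent reports $D_n$, bids $c_n^t$ and always accepts.

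### B. Incentive, Participation and Fairness Requirements

A mechanism is *$\varepsilon$-truthful* if, for all $(D_n)$ and every fixed table $\omega$, no agent can gain more than $\varepsilon$ in expectation by deviating while the others are truthful. The deviator may know all distributions, the table, the entire past and all current costs. Only future costs are hidden from him.

**Requirement 1.** The mechanism is $0$-truthful.

**Requirement 2.** Under truthful play, each agent's expected future payoff is nonnegative at every point in time.

**Requirement 3.** Agent $n$ makes at most $\phi_nT$ pulls on every sample path.

### C. Efficiency

A *stationary rule* is a randomized map $z$ from cost matrices to $\mathcal X$ such that $\mathbb E\sum_kz_{n,k}\le\phi_n$ for all $n$. The baseline of [1] is

$$S^*=\sup_z\ \mathbb E\sum_{n,k}(\bar r_k-c_{n,k})z_{n,k}.$$

Let $S^*_{-n}$ be the same quantity without agent $n$. Under truthful play, define:

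- $\mathtt{Reg}(T)$ as $TS^*$ minus the expected welfare (total reward minus total cost);
- $\mathtt{Pro}(T)$ as the principal's expected reward minus net payments;
- $\mathtt{Vio}(T)$ as the expected total number of pulls in excess of the caps.

## IV. Mechanism Design

### A. Overview of Mechanism $\mathfrak B$

Set

$$L=\ln(6KT),\quad Q=405L,\quad \kappa=Q\sqrt L,\quad h=32(K+N).$$

The mechanism begins with a *warm-up* of $T_0=\lceil(Kh+N)/\bar\Phi\rceil$ slots. A fixed schedule pulls each arm $h$ times and uses agent $n$ at most $\phi_nT_0$ times. Such a schedule exists by König's edge-coloring theorem, since $\sum_n\lfloor\phi_nT_0\rfloor\ge Kh$ and $h\le T_0$.

Let $\tau_1<\dots<\tau_J$ be those numbers $\lfloor(T-T_0)/(2^\ell K)\rfloor$, $\ell\ge1$, that are at least $Q(K+N)/\Phi$. Then

$$2\tau_j\le\tau_{j+1}\le3\tau_j,\qquad Q(K+N)\le\Phi\tau_1\le3Q(K+N).\tag{1}$$

Stage $j$ consists of $K$ *episodes* of length $\tau_j$, one for each *focus arm* $f$. Leftover slots are idle. If $J=0$, the mechanism does nothing at all.

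### B. Estimated Reward

Let $\tilde r_k(i)$ be the mean of $\omega_{k,1},\dots,\omega_{k,i}$, and let $w_i=\sqrt{L/i}$. Put $p_k(0)=0$ and

$$p_k(i)=\min\Big\{\max\{p_k(i-1),\,\tilde r_k(i)-w_i\},\ \min_{1\le j<i}\big(p_k(j)+2w_j\big)\Big\}.$$

The estimate $p_k(i)$ uses only the first $i$ samples. Write $\rho_k=p_k(T)$, a number that the principal may never learn.

**Lemma 1.** For every table and $1\le i\le T$,

$$0\le p_k(i)\le\rho_k\le\min\{1,\,p_k(i)+2w_i\}.$$

Moreover, on an event $\mathcal E$ of probability at least $1-1/(KT)$, we have $\bar r_k-2w_T\le\rho_k\le\bar r_k$ for all $k$.

Exact truthfulness relies on the first statement, which has no failure probability.

### C. Episode Objective

Consider an episode of length $\tau$ with focus arm $f$, and put

$$\gamma=\gamma(\tau)=100L\sqrt{(K+N)\Phi\tau}.$$

A *plan* consists of sample sizes $i\in\{1,\dots,T\}^K$ and commitments $q\in\mathbb Z_{\ge0}^N$. Write $|q|=\sum_nq_n$. A schedule $x\in\mathcal X^\tau$ *meets* the plan if each agent $n$ makes at most $\phi_n\tau$ pulls, at least $q_n$ of them on arm $f$.

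A *policy* is a plan together with a possibly randomized rule that chooses $x^t$ from the costs in slots $1,\dots,t$. Its schedule must meet the plan for every cost sequence.

The *burst* $B_n(x)$ is the maximum, over intervals $I$ of slots including the empty one, of agent $n$'s pulls in $I$ minus $\phi_n|I|$. The episode objective is

$$G(c)=\sum_{t,n,k}\big(p_k(i_k)-c^t_{n,k}\big)x^t_{n,k}-\kappa\sum_k\sqrt{i_k}+\gamma\ln\Big(1+\frac{|q|}N\Big)-2\sum_nB_n(x).\tag{2}$$

The first term is estimated welfare. The others have the following roles.

- The second charges for precision, so an optimal policy asks for many samples only of arms that it pulls often.
- The third is a bonus for guaranteed samples of the focus arm. Since $|q|\le\tau$, it lies in $[0,(L-1)\gamma]$.
- The fourth spreads work over time. It is needed only for Theorem 3.

For $A\subseteq\mathcal N$, let $W_A$ be the maximum of $\mathbb E\,G$ over policies that use only agents in $A$, with costs drawn from the forecasts. Backward induction for each of the finitely many plans attains this maximum deterministically. The value does not depend on forecasts outside $A$. Write $W=W_{\mathcal N}$ and $W_{-n}=W_{\mathcal N\setminus\{n\}}$.

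These definitions involve the entire table. Call a policy *available* if, for every $k$, at least $i_k$ samples of arm $k$ were observed before the episode.

### D. Mechanism Description

Fix a bound $Z$ on $|G|$ that holds for all episodes, tables, policies and costs. It can be taken polynomial in $NKT$.

**Algorithm 1: Mechanism $\mathfrak B$.**

1. Collect the forecasts. Run the warm-up, paying $1$ per pull.
2. In each episode:
   - Compute $W$ and every $W_{-n}$, maximizing over available policies only and breaking ties in a fixed way.
   - Collect a deposit $d=2Z+T$ from each agent.
   - Run the maximizer for $\mathcal N$ on the bids, paying each assigned agent his bid.
   - At the end, pay each agent $n$ the amount $d+G(\hat c)-W_{-n}$.
3. If an agent declines a pull or a deposit, stop permanently and keep the current deposits.

For finitely supported forecasts this is a finite computation. We do not claim that it is efficient.

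## V. Performance Analysis

### A. Performance of Mechanism $\mathfrak B$

The first result says that the restriction to available policies never matters.

**Theorem 1.** Fix any forecasts, bids and table. In every episode that is reached, every policy attaining $W$ or any $W_{-n}$ is available.

Thus the mechanism acts as if it knew the whole table. An agent can change what the principal observes, but cannot change the objective or his own pivot term $W_{-n}$.

Our main result follows. Put

$$R=L^2\sqrt{K(K+N)\Phi T}.$$

All constants in $O(\cdot)$ below are absolute.

**Theorem 2.** Mechanism $\mathfrak B$ satisfies Requirements 1–3, and

$$\mathtt{Reg}(T)\le O(R),\qquad \mathtt{Vio}(T)=0,\qquad \mathtt{Pro}(T)\ge-O(R).$$

Each agent's expected payoff is within $O(R)$ of his marginal contribution $T(S^*-S^*_{-n})$.

No smoothness, margin or discounting assumption is needed. The regret bound exceeds that of [1] by $\sqrt{K+N}$ and logarithmic factors.

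### B. Removing the Deposit

In [1], a truthful agent has a nonnegative payoff in every slot. We can recover this property at the price of an arbitrarily small incentive error.

Given $\varepsilon\in(0,1]$, let $\delta=(\varepsilon/(2NKT))^C$ for a sufficiently large absolute constant $C$. In each episode put

$$\xi=K\sqrt{\tau\ln(1/\delta)},\qquad\theta=L\gamma+2\xi,\qquad\sigma=\theta+\gamma+2\xi+1.$$

Let $B^t$ be the sum of the agents' bursts within the first $t$ slots, and define

$$Y^t(c)=\sum_{s\le t}\sum_{n,k}\big(p_k(i_k)-c^s_{n,k}\big)x^s_{n,k}-B^t.$$

Mechanism $\mathfrak B_\varepsilon$ uses the same warm-up, assignments and per-slot payments as $\mathfrak B$, but takes no deposits. It stops permanently, with no end-of-episode payment, if

- an agent declines;
- $Y^t(\hat c)<tW/\tau-\theta$ after some slot $t$; or
- $G(\hat c)<W-\theta$ at the end.

Otherwise it ends the episode by paying agent $n$ the positive amount $G(\hat c)-W_{-n}+\sigma$.

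**Theorem 3.** Mechanism $\mathfrak B_\varepsilon$ is $\varepsilon$-truthful and satisfies Requirement 3. Agents are never charged, and a truthful agent has a nonnegative payoff in every slot on every sample path. Moreover,

$$\mathtt{Reg}(T)\le O(R+1),\qquad \mathtt{Pro}(T)\ge-O\Big(NR+NK^{3/2}\sqrt{T\ln(2NKT/\varepsilon)}\Big).$$

For example, $\varepsilon=T^{-10}$ keeps both bounds at $\tilde O(\sqrt T)$.

### C. Power of Crowd

Suppose that all agents have cap $\alpha/N$ and the same cost distribution on $[c_{\min},1]^K$. The stronger baseline of [1] is

$$S^\dagger=\max\Big\{\sum_k(\bar r_k-c_{\min})b_k:\ b\in[0,1]^K,\ \sum_kb_k\le\alpha\Big\}.$$

The degradation is $\mathtt{Deg}(T)=\mathtt{Reg}(T)+T(S^\dagger-S^*)$.

**Corollary 1.** Let $N\ge K$ and $\nu>0$. Suppose $\Pr(c_{n,k}\le c_{\min}+u)\ge\nu u$ for all $k$ and $u\in[0,1-c_{\min}]$. Then $\mathfrak B$ attains

$$\mathtt{Deg}(T)\le O(R)+\frac{\alpha KT}{\nu N}.$$

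For fixed $K,\alpha,\nu$, this is sublinear whenever $N\to\infty$ and $N=o(T/\ln^4T)$. The corresponding result in [1] takes $N$ of order $T^\beta$ with $\beta<1/3$.

### D. Necessity of the Forecast and the Deficit

In the next two statements, worst cases range over all cost and reward distributions.

**Proposition 1.** Let $N=K=1$ and $\phi_1=1/2$. If a $0$-truthful mechanism collects only the per-slot bids, its worst-case regret $R_0$ and violation $V_0$ satisfy $R_0+V_0/4\ge T/8$.

**Proposition 2.** Let $N=K=\phi_1=1$. Suppose an $\varepsilon$-truthful mechanism satisfies Requirement 2 and has worst-case regret at most $R_0\in(0,T/64]$. Then $\mathtt{Pro}(T)\le\varepsilon-T/(128R_0)$ on some instance.

Hence, under Requirements 1 and 2, the larger of regret and deficit is $\Omega(\sqrt T)$. In particular, the target $\mathtt{Pro}(T)\ge0$ of [1] is incompatible with sublinear worst-case regret.

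## VI. Conclusions and Future Works

IOL admits exact long-term truthfulness and exact caps with regret and deficit of the optimal order in $T$. Three questions remain open:

- Can the factor $\sqrt{K+N}$ be reduced?
- Can the mechanism run in time polynomial in $N$ and $K$?
- Can exact truthfulness be combined with nonnegative payoffs in every slot?

## Appendix A. Basic Estimates

**Proof of Lemma 1.** By induction, $p_k(i-1)\le p_k(j)+2w_j$ for all $1\le j<i$. Hence $p_k$ is nondecreasing. It is at most $1$, and the definition gives $p_k(T)\le p_k(i)+2w_i$.

Let $\mathcal E$ be the event that $|\tilde r_k(i)-\bar r_k|\le w_i$ for all $k,i$. By Hoeffding's inequality it fails with probability at most $2KTe^{-2L}\le1/(KT)$. On $\mathcal E$, induction gives $p_k(i)\in[\bar r_k-2w_i,\bar r_k]$: the inner maximum lies in this interval, and every earlier $p_k(j)+2w_j$ is at least $\bar r_k$. ∎

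For the rest of Appendices A and B, fix the table and the forecasts, and draw costs from the forecasts. For a stationary rule $z$, let

$$v(z)=\mathbb E\sum_{n,k}(\rho_k-c_{n,k})z_{n,k},\qquad a_k(z)=\mathbb E\sum_nz_{n,k}.$$

Let $V_A$ be the supremum of $v$ over rules that use only $A$. Abbreviate $V$ and $V_{-n}$ as for $W$. These quantities are the same in all episodes.

**Lemma 2.** In any episode and for any $A$:

(a) Each policy $\pi$ using $A$ induces a stationary rule $z^\pi$ using $A$. The policy pulls arm $k$ an expected $\tau a_k(z^\pi)$ times, and
$$\mathbb E\,G\le\tau v(z^\pi)+\gamma\ln(1+|q|/N).$$

(b) For each stationary rule $z$ using $A$, some policy using $A$ has $N+|q|\ge\tau a_f(z)/2$ and
$$\mathbb E\,G\ge\tau v(z)-\gamma+\gamma\ln(1+|q|/N).$$

*Proof.* (a) Choose $t$ uniformly, simulate the first $t-1$ slots with fresh costs, and apply $\pi$ to the given cost matrix in slot $t$. This rule respects the caps in expectation. The inequality follows from $p_k(i_k)\le\rho_k$.

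(b) *Sample sizes.* For $0\le m\le\tau$, put $\iota(m)=\lfloor m/Q\rfloor+1\le T$. Since $m\le Q\iota(m)$, Lemma 1 gives

$$p_k(\iota(m))\,m-\kappa\sqrt{\iota(m)}\ \ge\ \rho_km-3\kappa\sqrt{\iota(m)}.\tag{3}$$

Choose $i_k=\iota(\tau a_k(z))$. By (1), $\sum_ki_k\le\Phi\tau/Q+K\le2\Phi\tau/Q$. Let $z$ propose a matching independently in each slot. For these proposals, the first two terms of (2) have expectation at least $\tau v(z)$ minus

$$3\kappa\sqrt{2K\Phi\tau/Q}\le86L\sqrt{K\Phi\tau}.$$

We now repair the proposals online. Put $\beta_n=\sqrt{\phi_n\tau}$. We use the bound $\mathbb E(X-\mathbb EX)^+\le\frac12\sqrt{\operatorname{Var}X}$.

*Commitments.* Set $q_n=\lfloor\tau\,\mathbb Ez_{n,f}/2\rfloor$. Then $q_n\le\lfloor\phi_n\tau\rfloor$ and $\tau a_f(z)/2-N\le|q|\le\lfloor\tau/2\rfloor$.

Let $X_n$ count the proposals of $(n,f)$ in the first $\lceil\tau/2\rceil$ slots, and let $e_n=(q_n-X_n)^+$. Since $\mathbb EX_n\ge q_n$, we have $\mathbb Ee_n\le\beta_n/2$. In the next $\sum_ne_n\le\lfloor\tau/2\rfloor$ slots, insert the missing pairs, one per slot. Each insertion removes at most two other pairs.

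*Caps.* Always execute agent $n$'s first $q_n$ pulls of $f$. Of his other pulls, execute only the first $\lfloor\phi_n\tau\rfloor-q_n$. The schedule now always meets the plan.

If $U_n$ is the number of pulls originally proposed for $n$, at most $(U_n+e_n-\lfloor\phi_n\tau\rfloor)^+$ are cancelled. Since $\mathbb EU_n\le\phi_n\tau$ and $\phi_n\tau-\lfloor\phi_n\tau\rfloor\le\beta_n$, this has expectation at most $2\beta_n$.

*Bursts.* The burst $B_n$ is at most $e_n$ plus twice the largest absolute centered partial sum of $n$'s proposed pulls. Doob's $L^2$ inequality gives $\mathbb EB_n\le4.5\beta_n$.

Each inserted or removed pair changes the first term of (2) by at most $1$. Repairs and bursts therefore cost at most $(1.5+2+9)\sum_n\beta_n\le12.5\sqrt{N\Phi\tau}$ in expectation. The total loss is at most $\gamma$. ∎

Lemma 2 implies that, for every policy $\pi$ attaining $W_A$,

$$\tau V_A-\gamma\le W_A\le\tau V_A+(L-1)\gamma,\qquad V_A-v(z^\pi)\le L\gamma/\tau.\tag{4}$$

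## Appendix B. Proof of Theorem 1

We first show that an arm which is useful without agent $n$ is also useful with him.

**Lemma 3.** Let $z'$ be a stationary rule that does not use agent $n$, and let $\eta>0$. There is a stationary rule $z$ with $a_k(z)\ge a_k(z')$ for all $k$ and

$$V-v(z)\le V_{-n}-v(z')+\eta.$$

*Proof.* Take $z^*$ with $v(z^*)\ge V-\eta/3$. Partition the cost space into finitely many cells $P$ of sup-norm diameter at most $\eta/(3K)$. Replace $z^*$ and $z'$ by their averages over each cell. This preserves all pull rates and changes each value by at most $\eta/(3K)$.

By the Birkhoff–von Neumann theorem, rules that depend only on the cell correspond to circulations in the network

$$o\to n'\to(n',P)\to(k,P)\to k\to o,$$

where $n'$ ranges over agents. The five kinds of arcs have capacities $\phi_{n'}$, $\Pr(P)$, $\infty$, $\Pr(P)$ and $\infty$. The middle arc has gain $\rho_k-\mathbb E[c_{n',k}\mid P]$. The total gain is $v$, and the flow on $k\to o$ is $a_k$.

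Decompose $z^*-z'$ into simple cycles, each traversing every one of its arcs in the direction of the sign of $z^*-z'$. Let $g$ be the sum of the cycles that use $o\to n$. They use it forward, because $z'$ has no flow there.

Both $z'+g$ and $z^*-g$ lie between $z'$ and $z^*$ on every arc, so both are feasible. The second has no flow on $o\to n$. Hence $v(g)\ge v(z^*)-V_{-n}$, and $z=z'+g$ has the required value.

A simple cycle in $g$ leaves $o$ through $o\to n$. It cannot also leave $o$ by traversing some $k\to o$ backward. Thus $a_k(z)\ge a_k(z')$. ∎

Next, an optimal policy guarantees enough focus pulls to cover every near-optimal rule.

**Lemma 4.** If a policy with commitments $q$ attains $W$, then every stationary rule $z$ with $V-v(z)<L\gamma/\tau$ satisfies

$$\tau a_f(z)\le15L\,(N+|q|).$$

*Proof.* Use $z$ with probability $1/L$, and otherwise use a rule with value sufficiently close to $V$. The mixture has value at least $V-\gamma/\tau$ and pulls $f$ at rate at least $a_f(z)/L$. Lemma 2(b) gives commitments $q'$ with $N+|q'|\ge\tau a_f(z)/(2L)$. With Lemma 2(a),

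$$\tau V-2\gamma+\gamma\ln\frac{N+|q'|}{N}\le W\le\tau V+\gamma\ln\frac{N+|q|}{N}.$$

Thus $N+|q'|\le e^2(N+|q|)$, and $2e^2<15$. ∎

**Proof of Theorem 1.** Let $\pi$ attain $W$ or $W_{-n}$, and let $m_k$ be its expected number of pulls of arm $k$. Changing $i_k$ while keeping the assignment rule gives another policy. So $i_k$ maximizes $p_k(i)m_k-\kappa\sqrt i$, which is at most $\rho_km_k-\kappa\sqrt i$. Comparing with (3) gives

$$i_k\le9\,\iota(m_k)\le9m_k/Q+9.\tag{5}$$

We use induction on the stage. In stage 1, (1) gives $m_k\le3Q(K+N)$. Hence $i_k\le27(K+N)+9\le h$, and the warm-up supplies these samples.

Now let $\pi$ belong to stage $j+1$. By (4), the gap between $v(z^\pi)$ and the corresponding optimum $V$ or $V_{-n}$ is at most

$$L\gamma(\tau_{j+1})/\tau_{j+1}<L\gamma(\tau_j)/\tau_j.$$

Using Lemma 3 in the second case, we obtain a rule $z$ with $V-v(z)<L\gamma(\tau_j)/\tau_j$ and $a_k(z)\ge m_k/\tau_{j+1}$ for all $k$.

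Fix $k$, and consider the episode of stage $j$ with focus arm $k$. By induction, the policy that was run there attained the unrestricted optimum $W$. Let $q$ be its commitments. Lemma 4 and (1) give

$$m_k\le3\tau_ja_k(z)\le45L(N+|q|).$$

By (5), $i_k\le N+|q|+9\le h+|q|$. The warm-up supplied $h$ samples of arm $k$, and that episode supplied at least $|q|$ more, whatever the bids were. So $\pi$ is available. ∎

## Appendix C. Proof of Theorem 2

*Fairness.* The warm-up and each episode use agent $n$ in at most a fraction $\phi_n$ of their slots. Requirement 3 follows.

*Truthfulness.* Fix $\omega$ and an agent $n$, and let the others be truthful. Let $W$ denote an episode's optimum under the true distributions. By Theorem 1, the pivot term computed by the mechanism is the true $W_{-n}$, whatever agent $n$ has reported. His payoff from a completed episode is therefore

$$\sum_{t,k}(\hat c^t_{n,k}-c^t_{n,k})x^t_{n,k}+G(\hat c)-W_{-n}=G(c)-W_{-n}\ge-2Z.\tag{6}$$

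Quitting during the episode yields at most $\tau-d\le-2Z$. For an upper bound, we may thus assume that he completes each episode that he enters.

Condition on the history at the start of an episode. Composing his bidding strategy with the mechanism's rule gives a policy acting on the true costs, with the same plan. Hence the expectation of (6) is at most $W-W_{-n}$. An episode that is not entered yields $0\le W-W_{-n}$. His warm-up payoff is largest when he accepts every pull.

By Theorem 1, truthful play attains all these bounds at once. This proves Requirement 1.

*Participation.* Under truthful play, every pull is paid at least its cost and every end-of-episode payment is nonnegative. Every episode not yet begun is worth $W-W_{-n}\ge0$ in expectation. This proves Requirement 2.

*Regret.* If $J=0$, the definition of $J$ gives $\bar\Phi T=O(LK(K+N))$. Hence $TS^*\le\bar\Phi T=O(R)$, and all claims hold. Assume $J\ge1$.

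At most $K(\tau_1+1+J)$ slots are left over. The regret from these and the warm-up is at most

$$Kh+\bar\Phi\big(T_0+K(\tau_1+1+J)\big)=O(LK(K+N))=O(R),$$

where the last step uses $\Phi T\ge QK(K+N)$. The stage lengths grow geometrically up to at most $T/K$, so

$$\sum_{\text{episodes}}L\gamma=O(R).\tag{7}$$

Each pull is chosen before its reward is seen. We may therefore replace realized rewards by their means in expected welfare and profit. After doing so, condition on $\omega\in\mathcal E$. By Lemma 1 and (4), each episode contributes welfare at least

$$\tau v(z^\pi)\ge\tau V-L\gamma\ge\tau S^*-2\tau\bar\Phi w_T-L\gamma.$$

We have $T\bar\Phi w_T\le\sqrt{LK\Phi T}\le R$, and the complement of $\mathcal E$ adds $O(1)$. With (7), this gives $\mathtt{Reg}(T)\le O(R)$.

*Profit.* Take the optimal policy of an episode, delete all pulls of agent $n$, and set $q_n=0$. The result is a policy without $n$, because commitments are individual. By concavity, the bonus falls by at most a fraction $q_n/|q|$ of its value (and does not fall if $q=0$). Summing over $n$,

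$$\sum_n(W-W_{-n})\le\mathbb E\sum_{t,n,k}\big(p_k(i_k)-c^t_{n,k}\big)x^t_{n,k}+L\gamma.$$

So the episode's expected net payment is at most $\mathbb E\sum p_k(i_k)x^t_{n,k}+L\gamma$. On $\mathcal E$ we have $p_k(i_k)\le\bar r_k$. The complement adds $O(1)$ in total, and the warm-up costs $Kh$. By (7), $\mathtt{Pro}(T)\ge-O(R)$.

*Payoffs.* By (4), $|W-W_{-n}-\tau(V-V_{-n})|\le L\gamma$. On $\mathcal E$, the values $V$ and $V_{-n}$ are within $2\bar\Phi w_T$ of $S^*$ and $S^*_{-n}$. Summing as for the regret proves the last claim. ∎

## Appendix D. Proof of Theorem 3

The claims about caps and per-slot payoffs follow from the construction. Theorem 1 still applies, since an episode is reached only if all earlier ones were completed.

Fix $\omega$, a strategy of agent $n$, and the history at the start of an episode. The others are truthful. Let $W$ and $V$ refer to the true distributions, and let $\hat W$ be the value computed from the forecasts. Then $\hat W\ge W_{-n}$. If the mechanism stops, extend the schedule to all $\tau$ slots by running its policy on true costs.

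*An interval bound.* The empty rule satisfies all caps strictly. Lagrangian duality therefore gives $\lambda\ge0$ with $V=\mathbb E\,g(c)+\sum_l\lambda_l\phi_l$, where

$$g(c)=\max_{x\in\mathcal X}\sum_{l,k}(\rho_k-c_{l,k}-\lambda_l)x_{l,k}\in[0,K].$$

We may take $\lambda_l\le1$, since lowering a larger multiplier to $1$ leaves $g$ unchanged. By the definition of bursts, every interval $I\subseteq[1,t]$ satisfies

$$\sum_{s\in I}\sum_{l,k}\big(p_k(i_k)-c^s_{l,k}\big)x^s_{l,k}\le|I|V+B^t+\sum_{s\in I}\big(g(c^s)-\mathbb Eg\big).\tag{8}$$

*A martingale bound.* Keep the chosen plan fixed. Let $\Psi_t(c^t)$ be the largest conditional expectation of $G(c)$ achievable under the true distributions, given the history before slot $t$ and the current costs $c^t$. As $c^t$ varies, $\Psi_t$ ranges over an interval of length at most $K$.

Let $M$ be the sum over $t$ of $\Psi_t(c^t)$ minus its conditional mean given that history. Then $\mathbb EM=0$ and $|M|\le K\tau$. Telescoping the Bellman inequalities gives

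$$G(c)\le W+M,\quad\text{with equality under truthful play.}\tag{9}$$

Let $\mathcal G$ be the event that $|M|\le\xi$ and that the last sum in (8) is at most $\xi$ for every prefix and suffix of the episode. The maximal Azuma–Hoeffding inequality gives $\Pr(\mathcal G)\ge1-4\delta$.

*Truthful play passes the tests on $\mathcal G$.* By (9), $G\ge W-\xi$, so the final test is passed. Apply (8) to the slots after $t$, and use $B^t\le B^\tau$ and $\tau V\le W+\gamma$. This gives

$$G\le Y^t+(\tau-t)V+\xi+(L-1)\gamma\le Y^t+(1-t/\tau)W+\xi+L\gamma.$$

Hence $Y^t\ge tW/\tau-\theta$ for every $t$.

*Deviations.* Put $u=W-W_{-n}+\sigma\ge0$. If the episode passes all tests, agent $n$ earns $G(c)-W_{-n}+\sigma\le u+M$.

Otherwise, let $t\ge0$ be the last slot whose test was passed. On $\mathcal G$, (8) bounds his payoff from the first $t$ slots:

$$Y^t(c)-Y^t(\hat c)\le tV+\xi-t\hat W/\tau+\theta\le W-W_{-n}+\gamma+\xi+\theta.$$

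At most one further slot is paid, and it adds at most $1$. His payoff is thus at most $u-\xi\le u+M$. Off $\mathcal G$, a stopped episode yields at most $\tau\le u+M+2K\tau$.

So his expected payoff from each episode is at most $u+8\delta K\tau$. Let $U^*$ be the sum of $u$ over all episodes plus his expected truthful warm-up payoff. No strategy earns more than $U^*+8\delta KT$.

*Conclusion.* If the tests were ignored, truthful play would earn exactly $U^*$. Welfare would equal that of $\mathfrak B$, and profit would be lower by

$$N\sum_{\text{episodes}}\sigma=O\Big(NR+NK^{3/2}\sqrt{T\ln(1/\delta)}\Big).$$

Under truthful play, some test fails with probability at most $4\delta T$. All payoffs, welfare and profit are bounded in absolute value by $\mathrm{poly}(NKT)\sqrt{\ln(1/\delta)}$. For large $C$, the tests therefore change each expectation by at most $\varepsilon/2$, and also $8\delta KT\le\varepsilon/2$. ∎

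## Appendix E. Remaining Proofs

**Proof of Corollary 1.** Let $b$ attain $S^\dagger$. Draw $K$ disjoint groups of $m=\lfloor N/K\rfloor$ agents uniformly at random. With probability $b_k$, give arm $k$ to the cheapest member of group $k$, breaking ties at random. By symmetry, each agent is used with probability at most $\alpha/N$. The expected cost of a pull exceeds $c_{\min}$ by at most

$$\int_0^{1-c_{\min}}(1-\nu u)^m\,du\le\frac1{\nu(m+1)}\le\frac K{\nu N}.$$

Thus $S^\dagger-S^*\le\alpha K/(\nu N)$. Apply Theorem 2. ∎

**Proof of Proposition 1.** Let all rewards equal $1$. For a bid history $H$, let $x(H,c)$ be the probability of a pull when the next bid is $c$. For finitely supported $D$, let $F_D(H,c)$ be the expected total truthful payoff when the costs begin with $(H,c)$ and are then drawn from $D$.

A single false bid $c'$ is unprofitable, so

$$F_D(H,c)\ge F_D(H,c')+(c'-c)\,x(H,c').$$

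This holds directly when $(H,c)$ has positive probability. It extends to all $(H,c)$ by adding their entries to the support of $D$ with weights tending to zero. Thus $F_D(H,\cdot)$ is convex with subgradient $-x(H,\cdot)$, and

$$F_D(H,c)=F_D(H,1)+\int_c^1x(H,s)\,ds.$$

Iterate along the histories $1^{t-1}$ consisting of ones. The truthful payoff equals a constant independent of $D$ plus $\mathbb E_D\psi(c)$, where $\psi(c)=\sum_t\int_c^1x(1^{t-1},s)\,ds$.

Let $m$ be the expected number of pulls at cost $1/2$ when $D$ is uniform on $\{1/2,1\}$. An agent with costs uniform on $\{0,1\}$ can imitate this type, so $m\le\psi(0)-\psi(1/2)$.

An agent with constant cost $1/2$ can imitate constant cost $0$, which receives at most $T/2+V_0$ pulls in expectation. Hence $\psi(0)-\psi(1/2)\le T/4+V_0/2$.

For costs uniform on $\{1/2,1\}$, the regret is therefore $T/4-m/2\ge T/8-V_0/4$. ∎

**Proof of Proposition 2.** Put $\Delta=8R_0/T\le1/8$, and let the cost be the constant $1/2+\Delta$. With Bernoulli rewards of mean $1/2$, the expected number of pulls is some $m\le T/8$. With mean $1/2+2\Delta$, it is at least $7T/8$.

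The two laws of the history are thus at total variation distance at least $3/4$. Each pull contributes KL divergence at most $16\Delta^2$. Pinsker's inequality gives $m\ge1/(16\Delta^2)$.

Now let the mean reward and the constant cost both be $1/2$, so that expected welfare is zero. By Requirement 2, imitating cost $1/2+\Delta$ earns at least $\Delta m\ge T/(128R_0)$. The truthful payoff is at most $\varepsilon$ below this, and the principal's profit is its negative. ∎

## References

[1] Z. Wang, L. Gao, and J. Huang, "Socially-optimal mechanism design for incentivized online learning," arXiv:2112.14338, 2021.

[2] D. Bergemann and J. Välimäki, "The dynamic pivot mechanism," *Econometrica*, 2010.

[3] S. Athey and I. Segal, "An efficient dynamic mechanism," *Econometrica*, 2013.

[4] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM J. Comput.*, 2014.

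[5] N. Devanur and S. Kakade, "The price of truthfulness for pay-per-click auctions," *ACM EC*, 2009.

[6] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, 2015.

[7] M. Babaioff, R. Kleinberg, and A. Slivkins, "Multi-parameter mechanisms with implicit payment computation," *ACM EC*, 2013.

[8] S. Bhat, S. Jain, S. Gujar, and Y. Narahari, "An optimal bidimensional multi-armed bandit auction for multi-unit procurement," arXiv:1502.06934, 2015.

[9] Y. Chen, S. Feng, and S. Zhao, "Contextual procurement auctions with bandit learning," arXiv:2607.05813, 2026.

[10] K. Kandasamy, J. Gonzalez, M. Jordan, and I. Stoica, "VCG mechanism design with unknown agent values under stochastic bandit feedback," *JMLR*, 2023.

[11] Y. Dai, N. Golrezaei, and P. Jaillet, "Efficiency, feasibility, and incentive-awareness in constrained online resource allocation," arXiv:2507.09473, version of July 2026.

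[12] S. Yin, S. Agrawal, and A. Zeevi, "Online allocation and learning in the presence of strategic agents," *NeurIPS*, 2022.

[13] N. Nisan and A. Ronen, "Computationally feasible VCG mechanisms," *JAIR*, 2007.

[14] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire, "Taming the monster: A fast and simple algorithm for contextual bandits," *ICML*, 2014.

[15] D. Gale and T. Politof, "Substitutes and complements in network flow problems," *Discrete Appl. Math.*, 1981.

[16] A. Pavan, I. Segal, and J. Toikka, "Dynamic mechanism design: A Myersonian approach," *Econometrica*, 2014.
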